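# A Square-Root Law for Shamanskii-Like Methods at Singular Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one derivative evaluation and $m$ function evaluations per cycle, the Shamanskii method has order $m+1$ at a nonsingular root. We ask what order the same cost can buy at a singular root. We consider a class of singularities of known order $k$ that contains every root of multiplicity $k+1$ with one-dimensional null space. For this class we give a locally convergent scheme whose R-order, in exact arithmetic, is at least $m/\sqrt{2k+1}-O(1)$. In infinite-dimensional Hilbert space no deterministic method, even with unlimited memory, can guarantee more than $m/\sqrt{k+1}+O(1)$ on this class. For double roots we close the gap: the optimal order is $m/\sqrt3+O(1)$.

## 1. Introduction

Let $F$ be a $C^\infty$ map from an open subset of a real Banach space $E$ into $E$, and let

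$$F(x^*)=0. \tag{1.1}$$

The Shamanskii method [16] follows each evaluation of $F'$ with $m$ chord steps. If $F'(x^*)$ is invertible and $x_0$ is near $x^*$, then

$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^{m+1}. \tag{1.2}$$

Each function evaluation therefore adds one to the order obtained from a derivative. Brent's analysis of efficiency [2] rests on this exchange.

Kelley [9] took up the case of singular $F'(x^*)$. Under a regularity assumption he showed that the Shamanskii iterates converge only linearly. He then modified the method with $m=2$ to obtain any order below $(1+\sqrt5)/2$ at singularities of first order, and any order below $\sqrt2$ at those of higher order. His measure of success was the order gained per derivative evaluation. This raises the question of what should replace (1.2): how large can the order be at a singular root, given one derivative and $m$ function values per cycle?

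Superlinear convergence at singular roots has been obtained in several other ways. These include overrelaxation [10], tensor models [6], bordering and deflation [7], [11], and, recently, an endgame for analytic problems with one-dimensional null space that uses only first derivatives [8]. The closest analogue of (1.2) that we know comes from linear complementarity. There, one factorization and $m$ backsolves give order $m+1$ under strict complementarity and $(m+1)/2$ without it [14], [17]. In the other direction, sharp limits on the order are known for scalar methods without memory at simple roots [5], and the corresponding upper bounds carry over to systems [4]. None of these results determines how the best order at a singular root grows with $m$.

By analogy with [14], [17], one might expect a root of multiplicity $k+1$ to divide the order by $k+1$. We show that the loss is proportional to the square root of the multiplicity, and that for large $m$ at a double root it is exactly $\sqrt3$.

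We first describe the singularities. Let $F'(x^*)$ have null space $N$ of finite dimension $d\ge1$. Suppose that a splitting $E=U\times\mathbb R^d$ is given, with $x=(u,v)$ and $F=(G,g)$, for which $G_u(x^*)$ is invertible. This is an open condition on the splitting, so $N$ need not be known exactly. Near $x^*=(u^*,v^*)$ the equation $G=0$ defines $u=u(v)$, and (1.1) reduces to

$$h(v):=g(u(v),v)=0. \tag{1.3}$$

Our assumption, for an integer $k\ge1$, is:

**(S)** $h^{(j)}(v^*)=0$ for $0\le j\le k$, and there is $\phi\in\mathbb R^d$ such that $H=h^{(k+1)}(v^*)(\phi^k,\cdot)$ is invertible.

If one $\phi$ works, then almost every $\phi$ does. When $d=1$, (S) says only that the root has multiplicity $k+1$.

Assumption (R) of [9] implies (S). That assumption requires $E=N\oplus X$, where $X$ is the range of $F'(x^*)$. It also requires that $P_NF$ vanish through order $k$ at $x^*$, and that $P_NF^{(k+1)}(x^*)(\phi_0^k,\cdot)$ be invertible on $N$ for some $\phi_0\in N$. Here $P_N$ projects onto $N$ along $X$. To deduce (S), expand the identity $P_N(0,h(v))=P_NF(u(v),v)$. Both $s\mapsto P_N(0,s)$ and the derivative of $v\mapsto(u(v),v)$ at $v^*$ are isomorphisms of $\mathbb R^d$ onto $N$, so the leading terms correspond.

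By an *$m$-method* we mean any deterministic procedure whose $n$th cycle evaluates $F'$ at one point, then evaluates $F$ at no more than $m$ points, and then names an iterate $x_n$. Each point may depend in any way on all earlier evaluations. The iterates have *R-order at least* $q>1$ if $x_n\to x^*$ and $\liminf|\log\|x_n-x^*\||^{1/n}\ge q$. The Shamanskii method is an $m$-method, and the accelerated scheme of [9] is a 2-method.

**THEOREM 1.1.** *Assume (S), and let the splitting, $k$ and $\phi$ be given. Let*

$$m\ge m_0=(k+1)\binom{d+k+1}{d},\qquad r=1+\left\lfloor\frac{m-m_0}{2k+1}\right\rfloor. \tag{1.4}$$

*There is an $m$-method, with inputs $x_0$ and $\delta$, such that if $\delta>0$ is sufficiently small and $\|x_0-x^*\|\le\delta$, then*

$$\|x_{2n}-x^*\|\le\delta^{(rm)^n},\qquad n\ge0. \tag{1.5}$$

*Its R-order is at least $\sqrt{rm}\ge(m-m_0)/\sqrt{2k+1}$.*

The initial iterate may lie anywhere in a ball about the root, rather than in a cone as in [9]. The scheme alternates between two different cycles, for the following reason.

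Suppose $F'$ is evaluated at a suitable point at distance $t$ from the root and well within $t^{k+1}$ of the manifold $u=u(v)$. Then every function evaluation can gain a full factor $t$, as in (1.2). The resulting iterate, however, is no closer to the manifold than to the root. From such a point our scheme needs $k+1$ evaluations per factor to locate the root, and $k$ more to return to the manifold. By alternating, it pays the price $2k+1$ only once in two cycles.

The first cycle is a chord version of bordering [7], [11]. It stops deliberately short of the root, as do the schemes in [9], [10]. The second cycle expands a Newton homotopy path in its Puiseux variable, an idea taken from power series endgames [12] and from [17]. The square root comes from combining the two.

We now turn to limits on all $m$-methods. These call for large dimension, since otherwise $F'$ can be recovered from the function values by differencing. Let $E=\ell^2\times\mathbb R$, with norm $\|u\|+|v|$, and let

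$$\Omega=\{(u,v):\|u\|<1,\ |v|<1\},\qquad F_0(u,v)=(u,v^{k+1}).$$

Let $\Omega_{\mathbb C}$ be the corresponding complex domain. Let $\mathcal F_k(\epsilon)$ be the set of maps $F:\Omega\to E$ that have a root satisfying (S) with $d=1$, extend holomorphically to $\Omega_{\mathbb C}$, and satisfy $\|F-F_0\|\le\epsilon$ there. For small $\epsilon$ the root is unique, by Rouché's theorem. In the next two theorems the method may be designed with knowledge of $F_0$ and $\epsilon$, and it may evaluate anywhere in $\Omega$.

**THEOREM 1.2.** *Let $k,m\ge1$ and $\epsilon>0$. For every $m$-method there are $F\in\mathcal F_k(\epsilon)$ and $C>0$ such that*

$$\|x_n-x^*\|\ge\exp(-Cq^n)\quad\text{for all }n\ge1, \tag{1.6}$$

*where $q=m/\sqrt{k+1}+4k+6$.*

**THEOREM 1.3.** *If $k=1$, Theorem 1.2 also holds with $q=m/\sqrt3+170$.*

Let $q_k(m)$ be the supremum of those $q$ for which some $m$-method has R-order at least $q$ on all of $\mathcal F_k(\epsilon)$, for some $\epsilon>0$. The constants in the proof of Theorem 1.1 are uniform on $\mathcal F_k(\epsilon)$ for small $\epsilon$, so that theorem applies to the whole class with $x_0=0$. We obtain our main result.

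**COROLLARY 1.4.** *For fixed $k\ge1$, as $m\to\infty$,*

$$\frac m{\sqrt{2k+1}}-O(1)\le q_k(m)\le\frac m{\sqrt{k+1}}+O(1),\qquad q_1(m)=\frac m{\sqrt3}+O(1). \tag{1.7}$$

Thus, for large $m$, no acceleration scheme can restore (1.2). For small $\epsilon$ the members of $\mathcal F_1(\epsilon)$ satisfy (R), because zero is then a simple eigenvalue of $F'(x^*)$. Appending equations $v_j^2=0$ gives examples with any $d$. Hence $m/\sqrt3+O(1)$ is the optimal order for the first-order singularities of [9], for each fixed null space dimension.

For $k\ge2$ the two leading constants in (1.7) differ by a factor less than $\sqrt2$, and we do not know the exact one. In that case we also make no claim of optimality for the smaller class defined by (R). The additive constants have not been optimized, and (1.7) says nothing sharp about small $m$.

Suppose, as in [2], that a derivative costs $M$ function evaluations and that efficiency is $(\log q)/(M+m)$. If $q=m/\lambda+O(1)$, then as $M\to\infty$ the best choice is $m\sim M/\log M$, whatever the value of $\lambda$. Kelley observed that the best $m$ for the linearly convergent Shamanskii method is nearly the same as in the nonsingular case. By (1.7), this remains true asymptotically for optimal methods at double roots.

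Section 2 describes the scheme and proves Theorem 1.1. Section 3 proves Theorems 1.2 and 1.3. Section 4 gives examples. From now on $\mu=k+1$.

## 2. Analysis of the Alternating Scheme

*Proof of Theorem 1.1.* We start from $x=(u_0,v_0)$ with $\|x-x^*\|\le\delta$, and show that two cycles produce $x_+$ with $\|x_+-x^*\|\le\delta^{rm}$. The constants in $O(\cdot)$ depend only on $m$, $k$, $d$, $\phi$, and bounds for $G_u(x^*)^{-1}$, $H^{-1}$ and finitely many derivatives of $F$ on a fixed ball about $x^*$.

*The first cycle.* For $y=(u,s)\in E$, set

$$\Phi(y,v)=F(u,v)-(0,s),\qquad y(v)=(u(v),h(v)),$$

so that $\Phi(y(v),v)=0$. Evaluate $F'(x)$. This gives $L=\Phi_y((u_0,0),v_0)$, which has a uniformly bounded inverse.

We maintain a center $c\in\mathbb R^d$ and a polynomial $p:\mathbb R^d\to E$ of degree at most $\mu$. Put $e(v)=p(v)-y(v)$ and $R(v)=\Phi(p(v),v)$. One value of $R$ costs one value of $F$. We measure $e$ by

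$$\|e\|_c=\max_{0\le j\le\mu}\delta^j\|e^{(j)}(c)\|,\qquad |e|_c=\max_{0\le j\le k}\delta^j\|\partial_\phi^je(c)\|.$$

Let $\eta=\delta^{\mu(r+1)}$, and fix a linear functional $\ell$ with $\ell(\phi)=1$. We use three kinds of correction $p\leftarrow p-L^{-1}T$.

(a) $T$ has degree at most $\mu$ and interpolates $R$ at the $\binom{d+\mu}{d}$ points $c+\eta\beta$, where $\beta$ runs over the multi-indices with $|\beta|\le\mu$.

(b) $T(v)=T_0(\ell(v-c))$, where $T_0$ has degree at most $k$ and interpolates $\sigma\mapsto R(c+\sigma\phi)$ at the $\mu$ points $0,\eta,\dots,k\eta$.

(c) $T$ is the constant $R(c)$.

Suppose that $p$ has bounded coefficients about $c$, that $c-v^*=O(\delta)$, and that $e(c)=O(\delta)$. Then $R=Qe$, where

$$Q(v)=\int_0^1\Phi_y(y(v)+\sigma e(v),v)\,d\sigma$$

has bounded derivatives near $c$, and $Q(c)=L+O(\delta)$. The derivatives of $T$ at $c$ that are measured in (a) and (b) differ from those of $R$ by $O(\eta)$. Leibniz's rule, applied to $(I-L^{-1}Q)e$, shows that the new error $e_+$ satisfies, in the three cases respectively,

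$$\|e_+\|_c=O(\delta\|e\|_c+\eta),\qquad |e_+|_c=O(\delta|e|_c+\eta),\qquad \|e_+(c)\|=O(\delta\|e(c)\|). \tag{2.1}$$

In case (b) we also have $\|e_+-e\|_c=O(|e|_c+\eta)$. Each $T$ has bounded coefficients, and there are at most $m$ corrections, so the coefficients of $p$ stay bounded.

Begin with $c=v_0$ and $p=(u_0,0)$, so that $\|e\|_c=O(\delta)$. Make $\mu$ corrections of type (a), at a cost of $m_0$ evaluations. By (2.1), the following holds with $i=1$:

$$c-v^*=O(\delta^i),\qquad \|e\|_c=O(\delta^{\mu+1}),\qquad |e|_c=O(\delta^{\mu+i}). \tag{2.2}$$

Assume (2.2) for some $i\ge1$. Since $e^{(\mu+1)}$ is bounded, Taylor's theorem gives $e^{(j)}=O(\delta^{\mu+1-j})$, for $j\le\mu+1$, within $O(\delta)$ of $c$. Hence (2.2) persists when $c$ is moved by $O(\delta^i)$.

Let $\hat h$ be the $\mathbb R^d$-component of $p$. By (S) and (2.2),

$$\partial_\phi^k\hat h(c)=H(c-v^*)+O(\delta^{i+1}),\qquad \partial_\phi^k\hat h'(c)=H+O(\delta).$$

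Therefore

$$c^+:=c-[\partial_\phi^k\hat h'(c)]^{-1}\partial_\phi^k\hat h(c)=v^*+O(\delta^{i+1}). \tag{2.3}$$

If $i<r$, move the center to $c^+$ and make one correction of type (b). This gives (2.2) for $i+1$.

When $i=r$, put $t=\delta^r$, move the center to $c^++t\phi$, and make $k(r-1)$ corrections of type (c). Since $\mu+r+k(r-1)=\mu r+1$, we then have

$$c-v^*=t(\phi+O(\delta)),\qquad e(c)=O(\delta t^\mu). \tag{2.4}$$

The cycle ends at $z=(p_U(c),c)$, where $p_U$ is the $U$-component of $p$. It has used $m_0+(2k+1)(r-1)\le m$ function values.

*The second cycle.* We first show that $z$ is joined to $x^*$ by a uniformly smooth path. Let $P(\nu)=h^{(\mu)}(v^*)(\nu^\mu)/\mu!$, so that $P'(\phi)=H/k!$. By (2.4),

$$w:=t^{-\mu}F(z)=(0,P(\phi))+O(\delta). \tag{2.5}$$

Let $u=\hat u(v,b)$ solve $G(u,v)=b$, and write $g(\hat u(v,b),v)=h(v)+B(v,b)b$ with $B$ smooth. Regarding $w=(w_1,w_2)$ as a variable, consider the equation

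$$\tau^{-\mu}h(v^*+\tau\nu)+B(v^*+\tau\nu,\tau^\mu w_1)w_1=w_2. \tag{2.6}$$

By (S), its first term is smooth across $\tau=0$, where it equals $P(\nu)$. The implicit function theorem gives a smooth solution $\nu(\tau,w)$, unique near $\phi$, for $\tau$ near $0$ and $w$ near $(0,P(\phi))$. Set

$$\Gamma(\tau,w)=\big(\hat u(v^*+\tau\nu,\tau^\mu w_1),\ v^*+\tau\nu\big).$$

Then $F(\Gamma(\tau,w))=\tau^\mu w$ and $\Gamma(0,w)=x^*$. For the $w$ in (2.5), uniqueness and (2.4) give $\Gamma(t,w)=z$.

Differentiation in $w$ gives $F'(z)\Gamma_w=t^\mu I$. The operator $F'(z)$ is Fredholm of index zero, since $G_u(z)$ is invertible. It is therefore invertible, with $\|F'(z)^{-1}\|=O(t^{-\mu})$.

The path $\gamma(\sigma)=\Gamma((1-\sigma)t,w)$ satisfies

$$F(\gamma(\sigma))=(1-\sigma)^\mu F(z),\qquad \gamma(0)=z,\qquad \gamma(1)=x^*, \tag{2.7}$$

and $\gamma^{(j)}=O(t^j)$ on $[0,1]$ for $1\le j\le m+1$. Its Taylor coefficients $\gamma_j$ at $0$ thus satisfy

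$$z+\gamma_1+\dots+\gamma_m=x^*+O(t^{m+1}). \tag{2.8}$$

We approximate each coefficient with one function value. Evaluate $F'(z)$ and $F(z)$, and set $a_1=-\mu F'(z)^{-1}F(z)$. This is Schröder's step [15], and $a_1=\gamma_1$ by (2.7). For $2\le j\le m$, put $\eta_j=t^{(m+\mu+1)2^{m-j}}$ and

$$z_j=z+\sum_{i=1}^{j-1}a_i\eta_j^i,\qquad a_j=-\eta_j^{-j}F'(z)^{-1}\big[F(z_j)-(1-\eta_j)^\mu F(z)\big]. \tag{2.9}$$

We claim that $a_j-\gamma_j=O(t^{-\mu}\eta_j)$. Assume this for smaller indices. For $2\le i<j$ we have $\eta_i=\eta_j^{2^{j-i}}\le\eta_j^{j-i+1}$, so

$$z_j-\gamma(\eta_j)=-\gamma_j\eta_j^j+O(t^{-\mu}\eta_j^{j+1})=O(\eta_j^j).$$

By (2.7), the bracket in (2.9) equals $(F'(z)+O(\eta_j))(z_j-\gamma(\eta_j))$. The claim follows from the bound on $F'(z)^{-1}$.

Set $x_+=z+a_1+\dots+a_m$. Since $t^{-\mu}\eta_j\le t^{m+1}$, (2.8) gives $\|x_+-x^*\|=O(t^{m+1})$. For small $\delta$ this is at most $t^m=\delta^{rm}$.

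We now repeat both cycles with $\delta^{rm}$ in place of $\delta$, which yields (1.5). The intermediate iterates satisfy $z-x^*=O(\delta^r)$, so the R-order is at least $\sqrt{rm}$. This completes the proof. ∎

## 3. Analysis of Arbitrary Methods

We build $F$ while the method runs, making small changes that preserve all answers already given. Constructions of this kind appear in [3]. The use of a new orthogonal direction at each step comes from lower bounds in optimization [13], [1]. We measure the remaining freedom to move the root by a Wronskian. Wronskians are used in a different way, for simple scalar roots, in [5].

Fix an $m$-method. We call its evaluations *questions*, and may assume that it asks exactly $m$ function questions per cycle. We may also assume that $\epsilon$ is small.

We start with $F=F_0$. At any later time,

$$G(u,v)=u-\sum_i\varphi_ie_i,$$

where the $e_i$ are finitely many orthonormal vectors and $\varphi_i$ is a real polynomial in $v$ and the coordinates $\langle u,e_j\rangle$, $j<i$. Below, a *polynomial* is a real polynomial in $v$ and the coordinates introduced so far, and $\|f\|$ is its supremum on $\Omega_{\mathbb C}$. The second component $g$ is a polynomial. The norms of all changes made to $F$ will sum to at most $\epsilon$.

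The system $G=0$ is triangular, and its solution satisfies $\|u(v)\|\le\epsilon$ for complex $|v|<1$. The *trace* of a polynomial $f$ is $\bar f(v)=f(u(v),v)$. It is unaffected by later changes to $F$. By Cauchy's estimate, its derivatives on $|v|\le1/2$ are bounded by constant multiples of $\|f\|$. We will keep $h=\bar g$ divisible by $(v-c)^\mu$, where $c$ is real, and we call $c$ the root. Necessarily $|c|\le\epsilon^{1/\mu}\le1/4$. We write $f\equiv\psi$ if $\bar f-\psi$ is divisible by $(v-c)^\mu$.

A polynomial is *hidden* if it vanishes at the points of all answered questions, and its derivative vanishes at the points of all answered derivative questions. Hidden polynomials form an ideal. Adding one to a component of $F$ alters no earlier answer. A *multiplier* is a polynomial that vanishes at the points of all answered derivative questions.

We change $F$ in two ways. The first is to *lift* a hidden polynomial $f\ne0$ after a question has been asked and before it is answered. Choose a unit vector $e$ orthogonal to the earlier $e_i$ and to the $u$-components of all points asked about so far. Subtract $fe/(K\|f\|)$ from $G$, with $K$ as below, and put

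$$f^\sharp=K\|f\|\langle u,e\rangle.$$

Then $f^\sharp$ has the same trace as $f$, has norm at most $K\|f\|$, and vanishes at all points asked about. Once the question has been answered from the current $F$, the product rule gives the following facts.

- After a function question, $\chi f^\sharp$ is hidden for every multiplier $\chi$.
- After a derivative question, $f^\sharp$ is a multiplier and $(f^\sharp)^2$ is hidden.

The second kind of change moves the root, and is described in Lemma 3.1.

In cycle $n$ we take $K=2^nK_0$, counting the initial preparation as cycle $0$. Each change has norm at most $1/K$, and the number of changes per cycle is bounded in terms of $m$ and $k$. For large $K_0$ the total is therefore at most $\epsilon$. We write $X\lesssim Y$ if $X\le K^CY$, with $C$ depending only on $m$ and $k$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. A polynomial is *moderate* if $\|f\|\lesssim1$. The polynomials passed from one cycle to the next will have norm at most $1$, so these exponents $C$ do not accumulate.

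Each cycle has two parameters,

$$\delta=\exp(-a),\qquad t=\exp(-b).$$

In cycle $1$ we take $a=b=b_1$, and in cycle $n$ we will have $a,b\ge2^{n-1}b_1$. We choose $b_1$ last, so large that $K^C\delta<1$ and $K^Ct<1$ in every cycle, for each of the finitely many exponents $C$ that we need.

The maps so constructed converge uniformly on $\Omega_{\mathbb C}$, and the limit reproduces every answer. The functions $u(v)$ and $h$ also converge uniformly. The moves of the root will be summable, so $c$ converges to a zero $v^*$ of $h$ of multiplicity at least $\mu$. Since $|h-v^\mu|\le\epsilon$, the multiplicity is exactly $\mu$. Moreover $G_u(x^*)$ is close to $I$. Thus the limit belongs to $\mathcal F_k(\epsilon)$.

**LEMMA 3.1.** *Let $0<\rho\le1$, and suppose there are moderate hidden polynomials $f_j\equiv\rho^{\mu-j}(v-c)^j$ for $0\le j\le k$. Then there is $\theta\gtrsim1$ such that the root can be moved to any real $c'$ with $|c'-c|\le\theta\rho$, by adding to $g$ a hidden polynomial of norm at most $1/K$.*

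*Proof.* Associate with a function $\psi$ the vector $(\rho^{i-\mu}\psi^{(i)}(c')/i!)_{i=0}^k$. By Taylor's theorem, the vectors of $\bar f_0,\dots,\bar f_k$ differ from the standard basis by $\lesssim\theta$, and the vector of $h$ has size $\lesssim\theta$. Take $\theta=K^{-C}$ with $C$ large. There are then coefficients $|\lambda_j|\lesssim\theta$ for which the vector of $h+\sum\lambda_j\bar f_j$ vanishes, and $\|\sum\lambda_jf_j\|\le1/K$. ∎

Suppose the method has named $x_n$ and its next derivative point. Let $v_n$ and $\hat v$ be their $v$-components. One of the three points $c$, $c\pm\theta\rho$ is at distance at least $\theta\rho/2$ from both. Under the hypothesis of Lemma 3.1 we can therefore move the root so that

$$|v_n-c|\gtrsim\rho,\qquad |\hat v-c|\gtrsim\rho. \tag{3.1}$$

The next lemma shows that one determinant controls this hypothesis. Let $W(f_0,\dots,f_k)$ be the determinant of the matrix $(\bar f_j^{(i)}(c)/i!)_{i,j=0}^k$.

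**LEMMA 3.2.** *If $f_0,\dots,f_k$ are moderate and hidden, $0<\rho\le1$, and $|W(f_0,\dots,f_k)|\ge\rho^\mu$, then the hypothesis of Lemma 3.1 holds.*

*Proof.* By Gaussian elimination with partial pivoting, we may assume that

$$\bar f_j=\alpha_j(v-c)^j+O((v-c)^{j+1}),\qquad |\alpha_0\cdots\alpha_k|\ge\rho^\mu.$$

For $j=0,\dots,k-1$ in turn, replace $f_{j+1}$ by $(v-c)f_j$ if $|\alpha_{j+1}|<|\alpha_j|$. The product does not decrease, and afterwards $|\alpha_0|\le\dots\le|\alpha_k|$. Hence $|\alpha_j\cdots\alpha_k|\ge\rho^{\mu-j}$. By Cramer's rule, some combination of $f_j,\dots,f_k$ with coefficients $\lesssim1$ is congruent to $\rho^{\mu-j}(v-c)^j$. ∎

*Proof of Theorem 1.2.* We arrange that, after the derivative question of each cycle has been answered, there are multipliers $\xi,\zeta$ of norm at most $1$ such that

$$\xi\equiv\delta,\qquad \xi^2\text{ is hidden},\qquad |\bar\zeta(c)|\ge t,\qquad b\le(1+m/\mu)a. \tag{3.2}$$

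For the first cycle, lift the constant $\delta$ and let both $\xi$ and $\zeta$ be the result.

Given (3.2), put $f_j=(v-c)^j\xi^2$ and $w=\xi^2$. Then $W(f_0,\dots,f_k)=\delta^{2\mu}$. When a function question is asked at $y$, choose $j$ to maximize $|f_j(y)|$, and make the replacements

$$f_i\leftarrow f_i-\frac{f_i(y)}{f_j(y)}f_j\quad(i\ne j),\qquad f_j\leftarrow\xi f_j^\sharp,\qquad w\leftarrow\zeta w^\sharp. \tag{3.3}$$

Here $0/0$ is read as $0$. The new polynomials are moderate, and they are hidden after the answer. The determinant is multiplied by exactly $\delta$.

After $m$ questions, Lemma 3.2 applies with $\rho=\delta^{2+m/\mu}$. Move the root so that (3.1) holds. Since $\rho\le\delta^2$ and $\rho\le\delta t$, at the new root we have $|\bar\xi(c)|\ge\delta/2$ and $|\bar\zeta(c)|\ge t/2$.

Let $\pi$ be the Taylor polynomial of degree $k$, at the new root, of $1/\bar w=\bar\xi^{-2}\bar\zeta^{-m}$. Its coefficients are $\lesssim\delta^{-k-2}t^{-m-k}$. Set

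$$\delta_+=\delta^{k+3}t^{m+k},\qquad t_+=\delta^2\rho.$$

The polynomial $\delta_+\pi w$ is hidden, is congruent to $\delta_+$, and has norm $\lesssim\delta$. Lift it before answering the next derivative question, and call the result $\xi_+$. Put $\zeta_+=(v-\hat v)\xi/2$. Both are multipliers of norm at most $1$, and $|\bar\zeta_+(c)|\ge t_+$ by (3.1). The new exponents are

$$a_+=(k+3)a+(m+k)b,\qquad b_+=(4+m/\mu)a. \tag{3.4}$$

Since $a_+\ge4a$, we have $b_+\le(1+m/\mu)a_+$, and (3.2) is restored.

All later moves total at most $2\rho^4$. Hence, by (3.1), $\|x_n-x^*\|\ge\delta\rho=\exp(-(3+m/\mu)a)$. By (3.4), the value of $a$ in cycle $n$ is $O(q^n)$, where $q>0$ solves

$$q^2=(k+3)q+(m+k)(4+m/\mu).$$

Finally, $q\le k+3+(m+3\mu)/\sqrt\mu\le m/\sqrt\mu+4k+6$. This completes the proof. ∎

*Proof of Theorem 1.3.* For the sharp constant we must also charge the method for approaching the manifold $u=u(v)$. To do so we move the root during the cycle. We prove (1.6) with $q=(m+94)/\sqrt3$ for $m\ge200$. This suffices, because an $m$-method with $m<200$ is also a 200-method and $294/\sqrt3<170$.

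Write $Jf=(\bar f(c),\bar f'(c))$. We call the moduli of these two entries the *value* and the *slope* of $f$. Each cycle begins, after its derivative question, with multipliers $\xi,\zeta$ and a hidden polynomial $f$, all of norm at most $1$, such that

$$J\xi=(\delta,0),\qquad \bar\zeta(c)=t,\qquad Jf=(t^{40},0),\qquad b\le a\le2b. \tag{3.5}$$

For the first cycle take $\xi=\zeta$ as before and $f=t^{38}\xi^2$. We will restore (3.5) with new exponents satisfying

$$b_+\ge\frac{mb}4,\qquad \frac{a_+}b+\kappa b_+\le m+94,\qquad\text{where }\kappa=\frac2a-\frac1b\in\Big[0,\frac1b\Big]. \tag{3.6}$$

The moves within the cycle will total $\lesssim t^{40}$. Hence $\zeta$ keeps a value $\asymp t$. After each move we restore $J\xi=(\delta,0)$ by multiplying $\xi$ by a linear function of $v$ with bounded coefficients.

*Frames.* For $\rho\le1$, an *$(\alpha,\rho)$-frame* is a pair $p_1,p_2$ of moderate hidden polynomials with

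$$\text{values}\lesssim\alpha,\qquad \text{slopes}\lesssim\alpha/\rho,\qquad |W(p_1,p_2)|\gtrsim\alpha\rho. \tag{3.7}$$

An *anchor* for the frame is a moderate hidden polynomial with value $\asymp\alpha$ and slope $\lesssim\alpha/\rho$.

The inequalities (3.7) imply $\rho^2\lesssim\alpha$. By Cramer's rule, there are moderate combinations of $p_1,p_2$ with $J=(0,\rho)$ and with $J=(\rho^2,0)$. Lemma 3.1 therefore allows moves of length at most $\theta\rho$.

Such a move changes the values of the frame and anchor by $\lesssim\theta\alpha$, and their slopes by $\lesssim\theta\rho\lesssim\theta\alpha/\rho$. It changes $W$ by $\lesssim\theta\alpha\rho$, because the derivative of $W$ is $\bar p_1\bar p_2''-\bar p_1''\bar p_2$. Thus frames and anchors survive the move if $\theta=K^{-C}$ with $C$ large.

*One function question.* Suppose we have an $(\alpha,\rho)$-frame with an anchor, where $\rho\lesssim t^{40}$. We claim that, after the next function question, we can obtain an $(\alpha',\rho')$-frame with an anchor, where

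$$t\alpha\lesssim\alpha'\lesssim\alpha,\qquad \alpha'\rho'=\sigma\alpha\rho,\qquad \sigma=\begin{cases}t&\text{if }\alpha\le t^2\rho,\\ \delta&\text{otherwise.}\end{cases} \tag{3.8}$$

In particular, $\delta\rho\lesssim\rho'\lesssim\rho$.

To prove this, take moderate hidden $f_0,f_1$ with $Jf_0=(\alpha,\beta)$, $|\beta|\lesssim\alpha/\rho$, and $Jf_1=(0,\rho)$. Let the question be at $y$. Choose $j\in\{0,1\}$ and $|\lambda|\le1$ so that $f_{1-j}(y)=\lambda f_j(y)$. Let $\chi=\zeta$ if $\alpha\le t^2\rho$, and $\chi=\xi$ otherwise. The polynomials

$$p_1=f_{1-j}-\lambda f_j,\qquad p_2=\chi f_j^\sharp,\qquad p_3=\zeta f_0^\sharp$$

are moderate, and they are hidden after the answer. Their values are $\lesssim\alpha$, their slopes are $\lesssim\alpha/\rho$, and $p_3$ has value $\asymp t\alpha$. If $J\chi=(\tau,\tau')$, direct calculation gives

$$\pm W(p_1,p_2)=\begin{cases}\tau\alpha\rho,&j=1,\\ \alpha(\tau\rho+\lambda\tau'\alpha),&j=0.\end{cases}$$

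When $\chi=\xi$ we have $\tau'=0$. When $\chi=\zeta$, the term $\lambda\tau'\alpha$ is $\lesssim t^2\rho$ and is dominated by $\tau\rho$. In every case, $|W(p_1,p_2)|\gtrsim W_0:=\sigma\alpha\rho$.

Let $V$ be the largest value and $D$ the largest slope of $p_1,p_2,p_3$. Put

$$\alpha'=\max\big(V,\sqrt{W_0D}\big),\qquad \rho'=W_0/\alpha'.$$

Then (3.8) holds and $D\le\alpha'/\rho'$, so $p_1,p_2$ is an $(\alpha',\rho')$-frame.

If $\alpha'=V$, one of the three polynomials is an anchor. Otherwise one of them has slope $D=\alpha'/\rho'$. Move the root by $\theta\rho'$ in a direction that increases the modulus of this polynomial's linear part. Its new value is at least $\theta\alpha'$, less an error $\lesssim\theta^2\rho'^2\lesssim\theta^2\alpha'$. For small $\theta=K^{-C}$ it becomes an anchor. This proves the claim.

*The $m$ function questions.* Start with the frame $f,(v-c)f$ and the anchor $f$, so that $\alpha_0=\rho_0=t^{40}$. Apply the claim $m$ times, obtaining $(\alpha_i,\rho_i)$ for $0\le i\le m$. Then move the root so that (3.1) holds with $\rho=\rho_m$. Since $\rho_j\lesssim\rho_i$ for $j\ge i$, we can take each successive $\theta$ small enough that every earlier anchor retains its estimates on value and slope.

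Put $A_i=-\log\alpha_i$, $B_i=-\log\rho_i$, and

$$\Psi_i=\frac{A_i+B_i}a+\Big(\frac1b-\frac1a\Big)\max(A_i-B_i-3b,\,0). \tag{3.9}$$

By (3.8), one question increases $A_i-B_i$ by at most $b+O(\log K)$. If $A_i-B_i\ge2b$, it increases $A_i+B_i$ by $b$, so $\Psi_i$ grows by at most $1+O(\log K)/b$. If $A_i-B_i<2b$, the first term of (3.9) grows by $1$ and the second remains $O(\log K)/b$.

Now $\Psi_0\le80$, and the errors total less than $1$, so $\Psi_i\le81+i$. Also $\Psi_i\ge A_i/b+\kappa B_i-3$. Therefore

$$A_i/b+\kappa B_i\le84+i,\qquad 0\le i\le m. \tag{3.10}$$

We also carry each anchor to the end of the cycle, by applying $w\leftarrow\zeta w^\sharp$ at every later function question. The anchor of stage $i$ yields a moderate hidden polynomial $w_i$, whose trace is that of the anchor times $\bar\zeta^{m-i}$. Since $\rho_i\le t$, at the final root of the cycle

$$|\bar w_i(c)|\asymp\alpha_it^{m-i},\qquad |\bar w_i'(c)|\lesssim\alpha_it^{m-i}/\rho_i. \tag{3.11}$$

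*The next derivative question.* Let $s=|\hat v-c|$. Lift each $w_i$. Also lift a moderate hidden polynomial $p$ with $Jp=(\rho_m^2,0)$, which the last frame supplies. Then answer the question. The following are moderate multipliers for the next cycle:

$$\chi_1=(v-\hat v)\xi,\qquad \chi_2=\big(s^2-(v-c)^2\big)\xi,\qquad \chi_{3,i}=\big(w_i^\sharp-\bar w_i'(c)(v-\hat v)\big)\xi.$$

The value of $\chi_1$ is $\delta s$, while

$$J\chi_2=(\delta s^2,0),\qquad J\chi_{3,i}=\big(\delta[\bar w_i(c)+\bar w_i'(c)(\hat v-c)],\,0\big).$$

Any moderate polynomial has norm at most $1$ after multiplication by $t$, and we are free to scale it down further. There are two cases.

If $s>t\rho_0=t^{41}$, take $(a_+,b_+)=(mb/2,mb/4)$. Since $m\ge200$, multiples of $\chi_2$ and $\chi_1$ serve as $\xi_+$ and $\zeta_+$. This pair satisfies (3.6).

Otherwise, let $i$ be the largest index with $s\le t\rho_i$. If $i<m$, then $s>t\rho_{i+1}\gtrsim t\delta\rho_i$. If $i=m$, then $s\gtrsim\rho_i$ by (3.1). Either way $-\log s\le B_i+4b$. By (3.11), $\chi_{3,i}$ has value $\gtrsim\delta\alpha_it^{m-i}$. Put

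$$\tilde a=A_i+(m-i+3)b,\qquad \tilde b=B_i+7b.$$

Then $\chi_1,\chi_2,\chi_{3,i}$ have multiples of norm at most $1$ with values $\exp(-\tilde b)$, $\exp(-2\tilde b)$, $\exp(-\tilde a)$, respectively. The last two have slope zero. We can therefore choose $\xi_+$ and $\zeta_+$ among these multiples with

$$a_+=\min(\tilde a,2\tilde b),\qquad b_+=\min(\tilde a,\tilde b).$$

Clearly $b_+\le a_+\le2b_+$. By (3.10),

$$a_+/b+\kappa b_+\le(84+i)+(m-i+3)+7=m+94.$$

If $b_+<mb/4$, scale down further and use the pair $(mb/2,mb/4)$ instead. Thus (3.6) holds in this case too.

It remains to supply $f_+$. The polynomial $(p^\sharp)^2$ is moderate and hidden, with $J=(\rho_m^4,0)$. By (3.8), $B_m\le(2m+41)b$, so $4B_m+b\le10mb\le40b_+$. A multiple of $(p^\sharp)^2$ therefore serves as $f_+$, and (3.5) is restored.

All later moves total at most $t_+^{39}\le t^2\rho_m$. Hence (3.1) gives

$$\|x_n-x^*\|\ge t\rho_m\ge\exp(-3mb). \tag{3.12}$$

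*Growth of the exponents.* Let $a_n,b_n$ be the exponents in cycle $n$, and let $\omega_n=a_n/b_n\in[1,2]$. Then (3.6) reads

$$\frac{b_{n+1}}{b_n}\Big(\omega_{n+1}+\frac2{\omega_n}-1\Big)\le m+94. \tag{3.13}$$

Put $z_n=(2\omega_{n+1}/\omega_n)^{1/2}\in[1,2]$. We have

$$\omega_{n+1}+2/\omega_n-1\ge2z_n-1\ge z_n^{\log_23}.$$

The first inequality compares arithmetic and geometric means. The second holds because $z^{\log_23}$ is convex and equals $2z-1$ at $z=1$ and $z=2$.

Since $\omega_1=1$, we have $z_1\cdots z_n=(2^n\omega_{n+1})^{1/2}\ge2^{n/2}$. Multiplying the inequalities (3.13) now gives

$$b_{n+1}\le b_1\Big(\frac{m+94}{\sqrt3}\Big)^n.$$

Together with (3.12), this completes the proof. ∎

The last estimate is an equality, over each pair of cycles, when $\omega_n$ alternates between $1$ and $2$ and (3.13) is tight. The factor in parentheses in (3.13) then alternates between $3$ and $1$. These are the numbers of function evaluations per factor gained in the two cycles of Section 2.

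## 4. Examples

We check the hypotheses for the two test problems of [9] and for one problem outside its scope. The first is

$$F(x_1,x_2,x_3)=\big(x_1+x_1x_2+x_2^2,\ \ x_1^2-2x_1+x_2^2,\ \ x_1+x_3^2\big).$$

Take $u=x_1$, $v=(x_2,x_3)$, and let $G$ be the first component. Then $u(v)=-x_2^2/(1+x_2)$, and $h$ has leading term $(3x_2^2,\ x_3^2-x_2^2)$. Assumption (S) holds at the origin with $k=1$, $d=2$ and $\phi=(1,1)$. Theorem 1.1 applies with $m_0=12$.

The second is the conservative Chandrasekhar $H$-equation. It satisfies (R) with $k=d=1$ [9], so $m_0=6$ and $r=\lfloor m/3\rfloor-1$. Table 1 compares the order guaranteed by Theorem 1.1 with $(m+1)/2$ and with the leading term of the optimal order. The entries are computed from the formulas; they are not numerical experiments.

**TABLE 1.** *Orders for $k=d=1$.*

| $m$ | 12 | 21 | 39 | 99 |
|---|---|---|---|---|
| $(m+1)/2$ | 6.5 | 11 | 20 | 50 |
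| $\sqrt{rm}$ | 6.00 | 11.22 | 21.63 | 56.28 |
| $m/\sqrt3$ | 6.93 | 12.12 | 22.52 | 57.16 |

The third is $F(u,v)=(u-v^2,\ uv)$. Here $P_NF''(0)$ is nonzero but vanishes on $N\times N$, so (R) fails. However, $h(v)=v^3$, so (S) holds with $k=2$. For $m\ge12$, Theorem 1.1 gives R-order at least $(m-12)/\sqrt5$.

All of these statements assume exact arithmetic. The difference increments in Section 2 are extremely small, and were chosen to show that function values alone suffice. The differences only stand in for Taylor coefficients of $F$ along polynomial curves and surfaces, which an implementation could obtain by automatic differentiation. We have not analyzed rounding errors.
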